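# Exact Rates of Decrease of the Empirical Error over Perceptron Networks

Claude

*Autonomous unpublished manuscript*

**The smallest mean square error that a network with $n$ Heaviside perceptrons can achieve on a noisy sample is determined on the logarithmic scale. The sample consists of $m$ examples with gaussian inputs in $\mathbb R^d$, where $d\ll m\ll d^2$, and the weights are unrestricted. If $n=o(m)$ and $\alpha=nd/m$ stays away from zero, the minimum is $(m/d)^{-(1+o(1))a(\alpha)}$, where $a(\alpha)=\alpha/(1-\alpha)$ for $\alpha\le1/2$ and $a(\alpha)=2\alpha$ for $\alpha\ge1/2$. The exponent does not depend on the regression function, and it has a phase transition at two examples per weight. When the outputs are given to $L$ bits, with $L$ at least of the order of $\log(m/d)$, a smallest interpolating network stores asymptotically $\min\{\log_2(m/d),\,L+\frac12\log_2(m/d)\}$ bits per weight. The upper bounds come from an entropy estimate for random networks. The lower bound for $\alpha<1/2$ comes from an anticoncentration inequality for correlated perceptrons.**

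## 1 Introduction

The training error of a neural network cannot fall below the minimum of the empirical error functional over the functions that its architecture computes. The dependence of this minimum on the number of hidden units tells how large a network has to be to fit given data to a given accuracy.

For networks with $n$ Heaviside perceptrons and a linear output, Kůrková (2008) showed that the minimum is attained. Using the theorem of Maurey, Jones, and Barron (see Barron, 1993), she bounded it by $1/n$ times the squared variation of the data with respect to half-spaces. The minimum vanishes when $n$ reaches the sample size $m$ (Ito, 1992). These results leave open the true speed of decrease for noisy data, whose variation is large.

Related work concerns memorization. Baum (1988) represented binary labels of $m$ points in general position in $\mathbb R^d$ by about $m/d$ perceptrons. Applied digit by digit, his construction uses about $Lm/d$ perceptrons for $L$ bits of accuracy. Counting dichotomies (Cover, 1965; Mitchison & Durbin, 1989) gives a lower bound that is smaller by the factor $\log_2(m/d)$. For binary labels, a logarithmic gain is known on specially chosen inputs (Sakurai, 1993), and random inputs have been studied by the replica method (Xiong, Kwon, & Oh, 1997). With rectified linear or smooth units, $O(m/d)$ units interpolate real outputs exactly (Bubeck, Eldan, Lee, & Mikulincer, 2020; Madden & Thrampoulidis, 2023). A Heaviside unit takes only finitely many patterns on a sample, so for perceptron networks there is a trade-off between size and accuracy.

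In this paper, we determine this trade-off for gaussian inputs. It has two regimes. With at most two examples per input weight, the counting bound is attained. With more examples, it cannot be attained for any choice of output weights, and we find the exact loss.

Both bounds reflect the same mechanism. A perceptron carries the most information when the fine position of its hyperplane matters. But a sum of many well-separated perceptrons fluctuates much more than the changes caused by fine adjustments. At high accuracy, these fluctuations can be used to represent the leading digits of the outputs. At low accuracy, they must be suppressed by placing the perceptrons in close pairs, and this costs information.

The paper is organized as follows. Section 2 states the main theorems. Section 3 gives elementary estimates for inputs in general position. Section 4 proves the upper bounds and section 5 the lower bounds. Section 6 is a short discussion.

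## 2 Minima of the Empirical Error on Noisy Samples

Let $\vartheta$ be the characteristic function of $[0,\infty)$. We denote by $span_nH_d$ the set of functions
$$f(x)=\sum_{i=1}^n w_i\,\vartheta(e_i\cdot x-c_i),\qquad e_i\in S^{d-1},\quad w_i,c_i\in\mathbb R .$$
A sample $z=\{(x_j,y_j)\mid j=1,\dots,m\}$ defines the empirical error
$$\mathcal E_z(f)=\frac1m\sum_{j=1}^m(f(x_j)-y_j)^2 .$$
For $t\in\mathbb R^m$, let $N(t)$ be the least $n$ such that some $f\in span_nH_d$ satisfies $f(x_j)=t_j$ for all $j$.

Throughout, the examples are drawn independently from a probability measure $\rho$ on $\mathbb R^d\times[0,1]$ with two properties:

- The input $x$ is standard gaussian.
- The conditional distribution of $y$ given $x$ has a density bounded by a constant $\kappa$.

The second property says that the data are noisy. No regularity of the regression function is assumed.

We set $\beta=m/d$ and $\alpha=nd/m$. Limits are taken along an arbitrary sequence of problems with $\kappa$ fixed and
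$$\beta\to\infty,\qquad \beta/d\to0 . \tag{2.1}$$
"With high probability" means with probability tending to one.

**Theorem 1.** *Let $n=o(m)$, and let $\alpha$ be bounded away from zero. Then with high probability,*
$$\min_{f\in span_nH_d}\mathcal E_z(f)=\beta^{-(1+o(1))\,a(\alpha)},\qquad 
a(\alpha)=\begin{cases}\dfrac{\alpha}{1-\alpha}&\text{for }\alpha\le\frac12,\\[2mm] 2\alpha&\text{for }\alpha\ge\frac12.\end{cases}$$

**Theorem 2.** *Let $t_j=\lfloor 2^Ly_j\rfloor$, where $\lambda=L/\log_2\beta$ is bounded away from zero and $\lambda=o(d)$. Then with high probability,*
$$N(t)=(1+o(1))\,\frac{mL}{d\,\min\{\log_2\beta,\;L+\frac12\log_2\beta\}} .$$

The right-hand side equals $(1+o(1))\psi(\lambda)\beta$, where
$$\psi(\lambda)=\frac{\lambda}{\min\{1,\lambda+\frac12\}},\qquad a(\psi(\lambda))=2\lambda. \tag{2.2}$$
The proofs of both theorems are completed at the end of section 5.

We write $X$ for the matrix of inputs, $\mathrm{Ent}$ for the Shannon entropy, and $\mathcal I$ for the mutual information, both with natural logarithms. A *slab* is the region between two parallel hyperplanes. On a finite set, its characteristic function is a difference of two perceptrons.

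We call $m$ points of $\mathbb R^D$, where $d/2\le D\le d$, *regular* if their squared norms are at most $2D$ and the fraction of them in any slab differs from the gaussian measure of the slab by at most $\beta^{-1/3}$. Independent gaussian points are regular with high probability. Indeed, $m\le d^2$, and the uniform deviation over slabs is $O(\sqrt{\ln\beta/\beta})$ (Vapnik & Chervonenkis, 1971).

## 3 Estimates for Inputs in General Position

The first estimate is the construction of Baum (1988).

**Proposition 1.** *Let the inputs be in general position. If $t$ has $s$ nonzero entries, which take $q$ distinct values, then $N(t)\le 2s/d+2q$.*

**Proof.** Any set of at most $d$ inputs lies on a hyperplane that contains no other input, so a thin slab isolates it. Split each nonzero level set of $t$ into such sets. ∎

Expanding integers in the base $\lceil\sqrt\beta\rceil$, we get
$$N(t)=O(s/d+\sqrt\beta)\quad\text{if }t\in\mathbb Z^m\text{ has }s\text{ nonzero entries and }\|t\|_\infty\le\beta^4. \tag{3.1}$$

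The second estimate is a volume argument based on Cover's count.

**Proposition 2.** *Let $n\le m/2$. Conditionally on any inputs, with probability at least $1-2^{-m}$,*
$$\min_{f\in span_nH_d}\mathcal E_z(f)\ge c_\kappa\,(2e\beta)^{-2nd/(m-n)} .$$

**Proof.** Half-spaces induce at most $2(e\beta)^d$ patterns on the inputs (Cover, 1965). So the output vectors of the networks lie in at most $(2e\beta)^{nd}$ subspaces of dimension $n$. A ball of radius $\sqrt m$ has volume at most $e^{\pi m}$ in any dimension. Hence the vector $(y_j)$ is within $\Delta\sqrt m$ of a given subspace with probability at most $(\kappa e^{2\pi})^m\Delta^{m-n}$. Take $\Delta=(2\kappa e^{2\pi})^{-2}(2e\beta)^{-nd/(m-n)}$. ∎

If $\alpha\to\infty$, proposition 1 applied to the digits of the outputs in the base $\lceil\beta/\ln\beta\rceil$ gives an error of at most $\beta^{-(1-o(1))\alpha}$. So for large $\alpha$ and $n=o(m)$, elementary arguments leave a factor of two in the exponent. For small $\alpha$, they give no decay in $\beta$.

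## 4 Upper Bounds on the Number of Perceptrons

It suffices to represent one block of at most about $\log_2\beta$ binary digits.

**Theorem 3.** *Let $L/\log_2\beta\to\lambda\in(0,1]$. Let $t$ be a random element of $\{0,\dots,2^L-1\}^m$ with $\mathrm{Ent}(t\mid X)\ge m(L\ln2-\ln\kappa)$. Then, uniformly over such $t$,*
$$\mathbb E\,\big(N(t)-\psi(\lambda)\beta\big)_+=o(\beta).$$

To prove the theorem, we first construct a random network whose outputs have almost maximal entropy. Then we show that the remaining discrepancy can be removed by few perceptrons. In the construction, each pair of perceptrons has one input coordinate for its private use, which makes the contributions of the pairs conditionally independent.

**Proposition 3.** *For every $\lambda\in(0,1]$, there is a random network $f$, independent of $X$, with $\psi(\lambda)\beta+O(1)$ perceptrons and integer values of size $O(\beta^{3/2})$, such that*
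$$\mathbb E f(x_j)^2=O(\beta^{2\lambda}),\qquad \mathrm{Ent}\big(f(x_1),\dots,f(x_m)\mid X\big)\ge(\lambda-o(1))\,m\ln\beta .$$

**Proof.** Set
$$\alpha=\psi(\lambda),\quad K=\lceil\alpha\beta/2\rceil,\quad D=d-K,\quad \theta=\min\{1,\beta^{2\lambda-1}\},\quad M=\lceil\beta^{\lambda-1/2}\rceil .$$
By equations 2.1 and 2.2,
$$KD=(1+o(1))\frac{\alpha m}2,\qquad \beta^{2\lambda}\le M^2\beta\theta\le4\beta^{2\lambda},\qquad(\beta^2\theta)^\alpha=\beta^{2\lambda}. \tag{4.1}$$
Write $x=(x',\zeta_1,\dots,\zeta_K)$ with $x'\in\mathbb R^D$. For $k\le K$, choose independently $u_k$ uniform in the unit ball of $\mathbb R^D$ and $v_k$ uniform in the shell $\theta/2\le|v|\le\theta$. Let $w_k\in\{1,\dots,M\}$ be congruent to $k$ modulo $M$, and put
$$f(x)=\sum_{k=1}^Kw_k\big[\vartheta(\zeta_k+(u_k+v_k)\cdot x')-\vartheta(\zeta_k+(u_k-v_k)\cdot x')\big].$$
Given $x$, the brackets are independent and centered. Each is nonzero with overall probability $O(\theta)$. Hence $\mathbb Ef(x)^2=O(KM^2\theta)=O(\beta^{2\lambda})$.

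Let $\tilde f$ be an independent copy of $f$, with parameters $\tilde u_k,\tilde v_k$. Fix regular $x_1',\dots,x_m'$ and a small $\eta>0$. We show that
$$\mathbb P\big(f(x_j)=\tilde f(x_j)\text{ for all }j\big)\le\beta^{-(\lambda-O(\eta))m}, \tag{4.2}$$
where the probability is over both networks and the private coordinates. Entropy is at least the negative logarithm of the collision probability. So equation 4.2 and Jensen's inequality prove the proposition. Below, $c$ and $C$ depend on $\eta$, while the constants in $O(\eta)$ do not.

*Distances between the parameters.* Let $q_k$ be the longer of $u_k-\tilde u_k$ and $v_k-\tilde v_k$, and let $\delta_k=\min\{\theta,|q_k|\}$. Comparison of volumes gives $\mathbb P(\delta_k<\delta)\le2(\delta^2/\theta)^D$ for $\delta\le\theta$. Let $\mathcal K$ consist of the $\lceil\eta K\rceil$ indices with the largest $\delta_k$, and let $\delta_*=\min_{k\in\mathcal K}\delta_k$. Then
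$$\mathbb P(\delta_*<\delta)\le4^K(\delta^2/\theta)^{(1-\eta)KD}\qquad(\delta\le\theta). \tag{4.3}$$

*Collision at one input.* Fix both networks. Call $k\in\mathcal K$ *good* for $j$ if $|q_k\cdot x_j'|\ge\eta|q_k|$, $|v_k\cdot x_j'|\ge\eta|v_k|$, and the four numbers
$$p_\pm=(u_k\pm v_k)\cdot x_j',\qquad \tilde p_\pm=(\tilde u_k\pm\tilde v_k)\cdot x_j'$$
have modulus at most $1/\eta$. By regularity, each $k$ is good for all but $7\eta m$ inputs. So for all but $14\eta m$ inputs, at least half of $\mathcal K$ is good. Fix such an input.

Let $g_k(\zeta_k)\in\{0,\pm1,\pm2\}$ be the difference of the $k$th brackets of $f$ and $\tilde f$. Then
$$\int_{\mathbb R}|g_k|=\min\big\{|p_+-\tilde p_+|+|p_--\tilde p_-|,\ |p_+-p_-|+|\tilde p_+-\tilde p_-|\big\}\ge2\min\{|q_k\cdot x_j'|,|v_k\cdot x_j'|\}.$$
For good $k$, the function $g_k$ vanishes outside $[-1/\eta,1/\eta]$. Thus $\mathbb P(g_k=0)\ge c$ and $\mathbb P(g_k\ne0)\ge c\delta_*$. With $\|\cdot\|$ denoting the distance to $\mathbb Z$, it follows that
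$$|\mathbb Ee^{2\pi i\xi w_kg_k}|\le\exp(-c\delta_*\|2w_k\xi\|^2).$$
The $g_k$ are independent, so Fourier inversion gives
$$\mathbb P\big(f(x_j)=\tilde f(x_j)\big)\le\int_0^1\exp\Big(-c\delta_*\sum_{k\text{ good}}\|w_k\xi\|^2\Big)d\xi . \tag{4.4}$$

We estimate the integral by level sets, as in Halász (1977). Call $\xi$ *$s$-resonant* if $\|w\xi\|\le s$ for at least $\eta M/8$ of the integers $w\in[1,M]$. For $s\le\eta^2/1024$, such $\xi$ form a set of measure at most $Cs/M$. This is a form of Vinogradov's lemma, and we include the argument.

The claim is clear if $M\le32/\eta$. Otherwise two of these integers differ by some $q\le16/\eta$, and $h=\|q\xi\|\le2s$. One residue class modulo $q$ contains at least $\eta^2M/128$ of them. Along this class, $w\xi$ moves modulo 1 in steps of length $h$. If $h>0$, the class therefore contains at most
$$(2s/h+1)(Mh+2)\le4sM+8s/h$$
of them. Hence $\|q\xi\|\le Cs/M$ for some $q\le16/\eta$, which proves the claim.

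Each weight is used at most $2K/M$ times. So if $\xi$ is not $s$-resonant, the sum in equation 4.4 is at least $\eta Ks^2/4$. The integral is therefore at most $C/(M\sqrt{K\delta_*})+e^{-cK\delta_*}$.

*Collision at all inputs.* The private coordinates of different inputs are independent. So if $K\delta_*\ge\ln^2\beta$, the conditional probability of a collision at all inputs is at most
$$\beta^{O(\eta)m}(M^2\beta\delta_*)^{-m/2}.$$
We combine this with equations 4.1 and 4.3 in three cases.

- The event $\delta_*=\theta$ contributes at most $\beta^{-(\lambda-O(\eta))m}$.
- The event $K\delta_*<2\ln^2\beta$ has probability at most $\beta^{O(\eta)m}(\beta^2\theta)^{-\alpha m/2}=\beta^{-(\lambda-O(\eta))m}$.
- The rest is covered by $O(\ln\beta)$ events $\delta/2\le\delta_*<\delta$ with $2\ln^2\beta/K\le\delta\le\theta$. Each contributes at most
$$\beta^{O(\eta)m}\left[\frac{(\delta^2/\theta)^\alpha}{M^2\beta\delta}\right]^{m/2}.$$
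The bracket is monotone in $\delta$, and it is at most $\beta^{-2\lambda}$ at both $\delta=1/\beta$ and $\delta=\theta$.

This proves equation 4.2. ∎

A slab in proposition 1 takes care of $d$ inputs. Next we show that in every sufficiently large set of inputs, one slab can take care of many more.

**Proposition 4.** *For every $A\ge1$, there is $\varepsilon>0$ such that the following holds with high probability. For every set $P$ of at least $m\beta^{-\varepsilon}$ inputs, some slab contains at least $Ad$ points of $P$ and at most $d$ other inputs.*

**Proof.** Let $x'$ denote the first $D=\lceil d/2\rceil$ coordinates, and condition on regular $x_1',\dots,x_m'$. Fix the index set $P$ and one further coordinate $\zeta$. For $|u|\le1$, consider the slab
$$Q_u=\{x:\ |\zeta+u\cdot x'|\le1/(4\beta)\}.$$
It contains $x_j$ with a probability between $(c/\beta)e^{-(u\cdot x_j')^2}$ and $1/(5\beta)$, where $c$ is an absolute constant. Let $Z$ be the largest number of points of $P$ in one such slab.

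Let $k=A'd$, where the integer $A'$ is chosen below, and set $\varepsilon=1/(8A')$. Take $k$ disjoint subsets of $P$ of size $g=\lfloor m\beta^{-\varepsilon}/k\rfloor$. Let $Z_i(u)$ count the points of the $i$th subset in $Q_u$. Let $T$ be the average of $\prod_iZ_i(u)$ over the unit ball. By Jensen's inequality, $\mathbb ET\ge(ce^{-2}g/\beta)^k$. Also,
$$\mathbb E\,Z_i(u)Z_i(\tilde u)\le(g/\beta)^2(1+\beta\nu_i/g^2),$$
where $\nu_i$ counts the points of the $i$th subset with $|(u-\tilde u)\cdot x_j'|\le1/(2\beta)$.

If $|u-\tilde u|\ge\beta^{-1/2}$, regularity gives $\sum_i\nu_i\le2m\beta^{-1/3}$, and so $\prod_i(1+\beta\nu_i/g^2)=e^{o(d)}$. The remaining pairs $(u,\tilde u)$ have measure at most $\beta^{-d/4}$. For them, the product is at most $(1+\beta/g)^k=\beta^{(1/8+o(1))d}$. Therefore,
$$\mathbb P(Z\ge k)\ge\mathbb P(T>0)\ge(\mathbb ET)^2/\mathbb ET^2\ge c_0^k$$
with an absolute constant $c_0>0$.

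The variable $Z$ is the largest size of a subfamily of independent variables that has a hereditary property. For such variables, Boucheron, Lugosi, and Massart (2000) proved bounds that imply
$$\mathbb P(Z\ge k)\le(e\,\mathbb EZ/k)^k,\qquad \mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}.$$
So $\mathbb EZ\ge c_0k/e$. With $A'\ge2eA/c_0$, we get $Z\ge Ad$ with probability at least $1-e^{-d/4}$.

A maximizing $u$ can be chosen using only the values of $\zeta$ on $P$. By Chernoff's bound, its slab contains more than $d$ other inputs with probability exponentially small in $d$. There are $\lfloor d/2\rfloor$ independent choices of the coordinate $\zeta$, and all of them fail with probability at most $e^{-c'd^2}$. As $m=o(d^2)$, a union bound over the $2^m$ sets $P$ completes the proof. ∎

**Proof of Theorem 3.** Take $f$ from proposition 3, and write $f(x_j)=\bar f_j+2^Lg_j$ with integers $g_j$ and $0\le\bar f_j<2^L$. Since $\mathbb Eg_j^2\le\beta^{o(1)}$, both the entropy of $g_j$ and its expected number of binary digits are $o(\ln\beta)$. Hence $\mathrm{Ent}(\bar f\mid X)\ge(1-o(1))mL\ln2$.

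A random string of $k$ bits with entropy $k\ln2-h$ can be coupled with a uniform string so that, on average, at most $\sqrt{kh/2}$ bits differ (Marton, 1986). Apply this, given $X$, to both $\bar f$ and $t$. We obtain a coupling in which each discrepancy $t_j-f(x_j)$ is a sum of $k_j$ terms $\pm2^i$, where $0\le i\le2\log_2\beta$ and $\mathbb E\sum_jk_j=o(m\ln\beta)$.

Fix $A$, and take $\varepsilon$ from proposition 4. For small $\varepsilon'>0$, at most $\beta^{\varepsilon/2}$ integers are sums of at most $\varepsilon'\ln\beta$ such terms. The expected number of inputs whose discrepancy is not one of these integers is $o(m)$.

For each of these integers, let $P$ be the set of inputs with that discrepancy. While $|P|\ge m\beta^{-\varepsilon}$, take a slab from proposition 4, add it to the network with this integer as its weight, and delete its points from $P$.

In total, we use at most $\beta/A$ slabs, and they disturb at most $m/A$ inputs. The remaining discrepancy is an integer vector bounded by $\beta^4$, with at most $m/A+o(m)$ nonzero entries on average. Remove it by equation 3.1. If the conclusion of proposition 4 fails, use $N(t)=O(\beta)$ instead. Thus
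$$\mathbb E\big(N(t)-\psi(\lambda)\beta\big)_+=O(\beta/A)+o(\beta),$$
and $A$ is arbitrary. ∎

## 5 Lower Bounds with More Than Two Examples per Weight

The next theorem improves on the counting bound.

**Theorem 4.** *Let $\alpha\to\alpha_0\in(0,1/2)$ and $\alpha_0/(1-\alpha_0)<b<1$. Then with high probability, every $f\in span_nH_d$ satisfies $\mathcal E_z(f)\ge n^{-b}/(4\ln n)$.*

We use the gaussian Brascamp–Lieb inequality in the form of Chen, Dafnis, and Paouris (2015, theorem 1). If a gaussian vector $Z$ has a covariance matrix $\Gamma\le p\,\mathrm{diag}(\Gamma_{11},\dots,\Gamma_{nn})$, then
$$\mathbb E\prod_i|g_i(Z_i)|\le\prod_i\big(\mathbb E|g_i(Z_i)|^p\big)^{1/p}. \tag{5.1}$$

To prove theorem 4, we first extend the Kolmogorov–Rogozin inequality to correlated perceptrons. The idea of applying the Brascamp–Lieb inequality on the Fourier side goes back to Ball (1989).

**Theorem 5.** *Let $\tau\in(1/2,2/3]$. Let $Z$ be gaussian with a covariance matrix $\Pi$ such that $0<\Pi<I$ and $\Pi_{ii}=\tau$ for all $i$. Put*
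$$F=\sum_iw_i\vartheta(Z_i-c_i),\qquad \pi_i=\min\{\mathbb P(Z_i\ge c_i),\mathbb P(Z_i<c_i)\}.$$
*Then for all $y\in\mathbb R$ and $t>0$,*
$$\mathbb P(|F-y|\le t)\le C_\tau\Big(\sum_i\pi_i\min\{1,w_i^2/t^2\}\Big)^{-1/2}.$$

The statement fails at $\tau=1/2$, where the coordinates can almost coincide in pairs and cancel.

**Proof.** We may assume that $Z$ is centered. For bounded $g$, define
$$\mathcal Tg(s)=e^{s^2/2}(2\pi)^{-1/2}\int g(v)e^{-v^2/2+isv}\,dv .$$
The density of $Z$ is proportional to $e^{-|v|^2/2}\,\mathbb Ee^{i\xi\cdot v}$, where $\xi$ is centered gaussian with covariance $\Pi^{-1}-I$. Note that $(\Pi^{-1}-I)^{-1}+I=(I-\Pi)^{-1}$ and $\mathcal T1=1$. So Fubini's theorem gives
$$\mathbb E\prod_ig_i(Z_i)=\mathbb E\prod_i\mathcal Tg_i(Z_i'),$$
where $Z'$ is centered gaussian with covariance $I-\Pi$. By equation 5.1 with $p=1/(1-\tau)\in(2,3]$, the modulus of this expression is at most $\prod_i\|\mathcal Tg_i(Z_i')\|_p$.

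The sharp Hausdorff–Young inequality (Beckner, 1975), applied to $g(v)e^{-v^2/2}$, reads
$$\|\mathcal Tg(Z_i')\|_p\le\|g(Z_i)\|_{1/\tau}. \tag{5.2}$$
Equality holds only if $g(v)e^{-v^2/2}$ is a gaussian function (Lieb, 1990).

Let $\chi$ be the characteristic function of a half-line with $\mathbb E\chi(Z_i)=\pi_i\le1/2$, and let $\nu\in\mathbb C$ satisfy $|1+\nu|=1$. Put $h=\mathcal T\chi(Z_i')$. We claim that
$$\mathbb E|1+\nu h|^p\le1-c_\tau\pi_i|\nu|^2. \tag{5.3}$$

Let $a_k$ be the coefficients of $\chi(Z_i)$ in the orthonormal Hermite basis. The generating function of the Hermite polynomials shows that the coefficients of $h$ are $(\sqrt{-1})^k(p-1)^{-k/2}a_k$. Hence
$$\pi_i-\mathbb E(\mathrm{Re}\,h)^2-(p-1)\mathbb E(\mathrm{Im}\,h)^2\ge\big(1-(p-1)^{-2}\big)\sum_{k\ge2}a_k^2\ge c\pi_i .$$
The last inequality holds because $\sum_{k\ge2}a_k^2/\pi_i=1-\pi_i-a_1^2/\pi_i$ is positive and continuous on $(0,1/2]$ and tends to 1 at zero.

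For all complex $v$,
$$|1+v|^p\le1+p\,\mathrm{Re}\,v+\tfrac p2(\mathrm{Im}\,v)^2+\tfrac{p(p-1)}2(\mathrm{Re}\,v)^2+C|v|^p .$$
Take $v=\nu h$. We have $\mathbb Eh=\pi_i$, $\mathrm{Re}\,\nu=-|\nu|^2/2$, and $\|h\|_p\le\pi_i^\tau$ by equation 5.2. This gives
$$\mathbb E|1+\nu h|^p\le1-c\pi_i|\nu|^2+C\pi_i^{2\tau}|\nu|^p .$$
As $2\tau>1$ and $p>2$, equation 5.3 follows unless both $\pi_i$ and $|\nu|$ exceed a positive constant. On the remaining compact set of parameters, $1+\nu\chi$ has a jump, so inequality 5.2 is strict. There the claim follows by continuity.

Up to a factor of modulus one, $e^{i\xi F}$ is a product of functions of the form $1+\nu\chi$. Thus
$$|\mathbb Ee^{i\xi F}|\le\exp\Big(-c\sum_i\pi_i(1-\cos\xi w_i)\Big).$$
We conclude as in Esseen (1966), using
$$\mathbb P(|F-y|\le t)\le Ct\int_{|\xi|\le1/t}|\mathbb Ee^{i\xi F}|\,d\xi .$$
Omit zero weights, and put $k_i=\min\{1,w_i^2/t^2\}$ and $V=\sum_i\pi_ik_i$. By convexity, the integrand is at most the average, with weights $\pi_ik_i/V$, of the functions $\exp(-cV(1-\cos\xi w_i)/k_i)$. Each of them has integral at most $C/(t\sqrt V)$ over $|\xi|\le1/t$. ∎

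Next we show that a noisy observation of the arguments of the perceptrons confines the output of a network to a small subset of $[0,1]$. Fix $b\in(0,1)$, $\tau\in(1/2,2/3]$, and $\eta\in(0,1/2)$, and put
$$\ell=\ln n,\qquad\Delta=n^{-b/2},\qquad r=n^{-1-\eta}.$$
A quantity is *negligible* if it is eventually smaller than every fixed power of $1/n$. All estimates in the next proposition depend only on $n,b,\tau$, and $\eta$.

**Proposition 5.** *Let $G$ be a centered gaussian vector in $\mathbb R^n$ with covariance $\Sigma\ge r^2I$ and $\Sigma_{ii}\le2$, and let $c,w\in\mathbb R^n$. There are positive diagonal matrices $R_1,R_2$ such that*
$$S=(S_1,S_2)=(G+R_1\xi_1,\ G+R_2\xi_2),$$
*where $\xi_1,\xi_2$ are further independent standard gaussian vectors, satisfies*
$$\mathcal I(G;S)\le\big(b+\tau(1+\eta-b)+o(1)\big)\,n\ell. \tag{5.4}$$
*Moreover, there are sets $\mathcal A(S)\subseteq[0,1]$ and a set $\mathcal B$ of values of $(S,G)$ such that:*

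*i. The probability of $\mathcal B$ is negligible, and the expected Lebesgue measure of $\mathcal A(S)$ is at most $n^{-(b-\eta)/2+o(1)}$.*

*ii. Let $(S,G)\notin\mathcal B$. Let $q\in\mathbb R^n$ satisfy $\|q-(G-c)\|_\infty\le r\ell$ and have at most $\sqrt\ell$ entries of modulus at most $9r\ell$. Then $\mathcal A(S)$ contains every $y\in[0,1]$ with $|y-\sum_iw_i\vartheta(q_i)|\le\Delta$.*

**Proof.** *Choice of the noise.* We use a diagonal scaling in the manner of Barthe (1998) and Forster (2002). The function
$$\Psi(s)=\ln\det\big(I+\Sigma\,\mathrm{diag}(e^{s_i})\big)-\tau\sum_is_i$$
tends to infinity with $|s|$, because $0<\tau<1$. Let $s$ minimize it, and put
$$r_i=e^{-s_i/2},\qquad\delta_i=\max\{\Delta^2r_i,\,r\},\qquad R_1=\mathrm{diag}(r_i),\qquad R_2=\mathrm{diag}(\delta_i).$$
Given $S_1$, the covariance of $G$ is $M=(\Sigma^{-1}+R_1^{-2})^{-1}<R_1^2$. Vanishing of the gradient of $\Psi$ gives $M_{ii}=\tau r_i^2$. So theorem 5 applies to $R_1^{-1}G$ given $S_1$. From $\Sigma\ge r^2I$ we get $\tau\ge r^2/(r^2+r_i^2)$, and so $\delta_i\le2r_i$.

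Let $h=2\ln(\Delta^2/r)>0$, and let $s\wedge h$ be the vector with entries $\min\{s_i,h\}$. The function
$$(s_0,s)\mapsto\ln\det\big(e^{s_0}\Sigma^{-1}+\mathrm{diag}(e^{s_i})\big)$$
has nonpositive mixed second derivatives, so it is submodular. It increases by $nh$ when $h$ is added to all its arguments. Submodularity at the points $(0,s)$ and $(h,h,\dots,h)$ therefore gives
$$\Psi(s\wedge h)+\Psi(s-s\wedge h)\le\Psi(s)+\Psi(0).$$
(This is translation submodularity; see Murota, 2003.) Since $s$ is a minimizer, $\Psi(s\wedge h)\le\Psi(0)\le2n$. Also,
$$R_1^{-2}+R_2^{-2}\le5R_2^{-2}=5\Delta^{-4}\mathrm{diag}(e^{s\wedge h}).$$
Hence
$$\mathcal I(G;S)=\tfrac12\ln\det\big(I+\Sigma(R_1^{-2}+R_2^{-2})\big)\le\tfrac n2\ln(5\Delta^{-4})+n+\tfrac12\tau nh,$$
which is equation 5.4.

*The exceptional set.* Let $J=\{i:\Delta^2r_i>r\}$. Let $\pi_i$ be the smaller of $\mathbb P(G_i\ge c_i\mid S_1)$ and $\mathbb P(G_i<c_i\mid S_1)$, and put
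$$V(t)=\sum_{i\in J}\pi_i\min\{1,w_i^2/t^2\}.$$
Let $\sigma=\sigma(S_1)$ be the least $t\ge\Delta$ with $V(t)\le n^{-\eta}\Delta^{-2}$. Call $i$ *light* if $i\in J$ and $|w_i|\le\sigma$, and *heavy* otherwise. Put $\hat G=\mathbb E(G\mid S)$. We show that for a suitable function $\mu(S)$, the following inequalities hold outside a set $\mathcal B$ of negligible probability:
$$|G_i-\hat G_i|\le\delta_i\ell\quad\text{for all }i, \tag{5.5}$$
$$Q:=\sum_{i\in J}\min\{1,w_i^2/\sigma^2\}\,\mathbf 1\{|G_i-c_i|\le8\delta_i\ell\}\le\sqrt\ell, \tag{5.6}$$
$$\Big|\sum_{i\text{ light}}w_i\vartheta(G_i-c_i)-\mu(S)\Big|\le\ell^2\sigma. \tag{5.7}$$

Given $S$, the covariance $M'$ of $G$ satisfies $\frac12\Delta^4M\le M'\le R_2^2$. The upper bound gives equation 5.5.

For $i\in J$, gaussian tail estimates give
$$\mathbb P(|G_i-c_i|\le8\delta_i\ell\mid S_1)\le C\Delta^2\ell^2\pi_i+n^{-2}.$$
The last term covers thresholds more than $\ell$ standard deviations from the conditional mean. Thus $\mathbb E(Q\mid S_1)\le n^{-\eta/2}$. The summands of $Q$ lie in $[0,1]$, so equation 5.1 with $p=2$ yields
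$$\mathbb E(e^{vQ}\mid S_1)\le\exp(e^{2v}n^{-\eta/2})\qquad(v\ge0).$$
Taking $v=\eta\ell/4$ proves equation 5.6.

Call a light index *near* if $|\hat G_i-c_i|\le\delta_i\ell$. Define $\mu(S)$ as the sum of $w_i\mathbb P(G_i\ge c_i\mid S)$ over the near indices and of $w_i\vartheta(\hat G_i-c_i)$ over the other light indices. Under equation 5.5, only near indices contribute to the difference in equation 5.7.

For $i\in J$ we have $M'_{ii}\ge\delta_i^2/4$. So given $S$, equation 5.1 applies to these coordinates with $p=4$. Together with Hoeffding's lemma, it bounds the contribution of the near indices by $\ell(\sum_{\text{near}}w_i^2)^{1/2}$, except with negligible probability. Under equations 5.5 and 5.6, $\sum_{\text{near}}w_i^2\le\sigma^2\sqrt\ell$. This proves equation 5.7.

*The set of possible outputs.* Let $J_k$ be the set of heavy indices with $|\hat G_i-c_i|\le k\delta_i\ell$. If $|J_7|>2\sqrt\ell$, let $\Lambda(S)$ be empty. Otherwise let $\Lambda(S)$ consist of the numbers
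$$\mu(S)+\sum_{i\text{ heavy},\ i\notin J_3}w_i\vartheta(\hat G_i-c_i)+\sum_{i\in J_3}w_i\epsilon_i,\qquad\epsilon_i\in\{0,1\}.$$
There are at most $4^{\sqrt\ell}=n^{o(1)}$ of them. Let $\mathcal A(S)$ be the set of points of $[0,1]$ within $2\ell^2\sigma$ of $\Lambda(S)$.

Assume the hypotheses of ii. Equations 5.5 and 5.6 give $|J_7\cap J|\le\sqrt\ell$. Every $i\in J_7\setminus J$ has $|q_i|\le9r\ell$, so $|J_7|\le2\sqrt\ell$. For heavy $i\notin J_3$, the numbers $q_i$ and $\hat G_i-c_i$ have the same sign. At most $\sqrt\ell$ light indices have $\vartheta(q_i)\ne\vartheta(G_i-c_i)$. So $y$ is within $\Delta+\sqrt\ell\,\sigma+\ell^2\sigma\le2\ell^2\sigma$ of $\Lambda(S)$, which proves ii.

It remains to estimate the measure of $\mathcal A(S)$. It is at most $n^{o(1)}\min\{1,\sigma\}$, which suffices when $\sigma=\Delta$. Suppose that $\sigma>\Delta$, so that $V(\sigma)=n^{-\eta}\Delta^{-2}$.

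Shift each heavy threshold to $\tilde c_i=c_i\pm5\delta_i\ell$ with independent random signs, and leave the light thresholds unchanged. Put $\tilde F=\sum_iw_i\vartheta(G_i-\tilde c_i)$. Outside $\mathcal B$, a suitable shift forces either value of a perceptron in $J_3$ and preserves the value of a perceptron in $J_7\setminus J_3$. The other perceptrons are unaffected by the shifts. So if $(S,G)\notin\mathcal B$ and $\mathcal A(S)\ne\emptyset$, then
$$|\tilde F|\le t:=1+3\ell^2\sigma$$
with probability at least $4^{-\sqrt\ell}$ over the signs.

For $i\in J$, the shift is $O(\Delta^2\ell)$ standard deviations of $G_i$ given $S_1$. It replaces $\pi_i$ by a number that is at least $\pi_i/2-n^{-2}$. By theorem 5 and the inequality $V(t)\ge(\sigma/t)^2V(\sigma)$,
$$\mathbb P\big(\mathcal A(S)\ne\emptyset,\ (S,G)\notin\mathcal B\mid S_1\big)\le n^{o(1)}V(t)^{-1/2}\le n^{\eta/2+o(1)}\,\Delta\,t/\sigma .$$
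As $\min\{1,\sigma\}\,t/\sigma\le4\ell^2$, statement i follows. ∎

To pass from proposition 5 to the sample, we use rotational symmetry. A trained network depends on the data, but a noisy version of it carries only about $d\,\mathcal I(G;S)$ nats of information about them. Related information bounds for projections of gaussian data were obtained by Montanari and Zhou (2022).

**Proof of Theorem 4.** Since $\alpha_0(1+b)<b$, we can choose $\tau>1/2$ and $\eta>0$ so that
$$\alpha_0\big(b+\tau(1+\eta-b)\big)<\tfrac12(1-\eta)(b-\eta). \tag{5.8}$$
We show that with high probability, no network fits all but $m/\ell$ examples to within $\Delta/2$. This implies the theorem.

*Properties of the inputs.* With high probability, the inputs are regular, the operator norm satisfies $\|X\|^2\le4m$, and
$$\text{every slab of width }18r\ell\text{ contains }O(d)\text{ inputs}. \tag{5.9}$$
To see the last property, take normals from an $(r/n)$-net of the sphere and offsets from an $r$-net of $[-2\sqrt d,2\sqrt d]$. This gives $n^{O(d)}$ slabs of width $20r\ell$. Each contains at least $Cd$ inputs with probability at most $O(\beta r\ell)^{Cd}\le n^{-C\eta d/2}$, so a union bound applies for large $C$. Replacing a normal $e$ by the nearest net point changes $e\cdot x_j$ by more than $r$ for at most $4m/n^2\le d$ inputs.

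*Types of networks.* Let $f(x)=\sum_iw_i\vartheta(e_i\cdot x-c_i^0)$ fit all but $m/\ell$ examples to within $\Delta/2$. We may assume that $|c_i^0|\le2\sqrt d$. Its values at the fitted inputs are bounded by 2. By Cramer's rule for a maximal nonsingular submatrix of the zero-one matrix of hidden outputs at these inputs, the same values can be obtained with $|w_i|\le2n\cdot n!$. Round the $w_i$ to multiples of $n^{-2}$. The fit is now within $\Delta$.

A *$k$-frame* is a $k\times d$ matrix with orthonormal rows. Write the matrix with rows $e_i$ as $B_0O$, where $O$ is an $n$-frame. Round the entries of $B_0$ and $c^0$ to multiples of $n^{-10}$, obtaining $B$ and $c$. We call $(B,c,w)$ the *type* of the network. Since $n=o(d)$, the number of types is
$$\exp O(n^2\ln n+n\ln d)=n^{o(m)}.$$

For each type, let $G=Bu+r\xi_0$, where $u,\xi_0$ are independent standard gaussian vectors, and apply proposition 5. Write $(S,G)=Tg$, where $g$ is standard gaussian in $\mathbb R^{3n}$ and $T$ is lower triangular. A $3n$-frame $\Theta$ realizes this vector as the function $(S(x),G(x))=T\Theta x$ of the input. Note that $S(x)$ depends only on the frame $\Theta_1$ formed by the first $2n$ rows of $\Theta$.

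Call $\Theta_1$ *exceptional* if $y_j\in\mathcal A(S(x_j))$ for at least $(1-\eta)m$ examples. Call $\Theta$ *exceptional* if $(S(x_j),G(x_j))\in\mathcal B$ for at least $\eta m/2$ examples. For a fixed frame, proposition 5(i) and the bound on the conditional density show that these events have probabilities at most
$$n^{-(1-\eta)(b-\eta)m/2+o(m)}\qquad\text{and}\qquad n^{-\omega m}, \tag{5.10}$$
respectively, where $\omega\to\infty$.

Now apply Fubini's theorem, Markov's inequality, and a union bound over the types. With high probability, the sample is such that for every type, the rotation-invariant measures of the two sets of exceptional frames satisfy bounds of the form 5.10. Fix such a sample, with the properties of the inputs listed above, and suppose that a network $f$ as above exists.

*A random frame near the network.* Let $A=\mathbb E\,gu^{\mathsf T}$, and let $A_1$ consist of its first $2n$ rows. Then
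$$I-A^{\mathsf T}A=\mathrm{Cov}(u\mid G)\ge n^{-5}I,\qquad -\tfrac12\ln\det(I-A_1^{\mathsf T}A_1)=\mathcal I(u;S)\le\mathcal I(G;S).$$
Choose $\tilde A$ uniformly among the matrices whose entries are within $n^{-10}$ of those of $A$. Then choose $\Theta$ uniformly among the frames with $\Theta O^{\mathsf T}=\tilde A$. We have $I-\tilde A^{\mathsf T}\tilde A\ge\frac12(I-A^{\mathsf T}A)$, and likewise for the first $2n$ rows.

For a uniform $k$-frame with $k+n\le d$, its product with $O^{\mathsf T}$ has a density proportional to
$$\det(I-\tilde A^{\mathsf T}\tilde A)^{(d-k-n-1)/2}$$
on the set of contractions (Eaton, 1989, chapter 7). In our range of parameters, the normalizing integral is at most $2^{kn}$.

The distributions of $\Theta$ and $\Theta_1$ are invariant under the orthogonal maps that fix the rows of $O$. So their densities with respect to the invariant measures are ratios of densities of their products with $O^{\mathsf T}$. The density of $\Theta$ is therefore at most $n^{O(m)}$. By equation 5.4, the density of $\Theta_1$ is at most
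$$n^{O(n^2)}\,2^{nd}\,e^{d\,\mathcal I(G;S)}\le n^{\alpha_0(b+\tau(1+\eta-b))m+o(m)}.$$
By equations 5.8 and 5.10, with high probability neither $\Theta$ nor $\Theta_1$ is exceptional.

*The contradiction.* Let $q(x)=B_0Ox-c^0$ be the vector of arguments of the perceptrons of $f$. Let $T'$ consist of the last $n$ rows of $T$. Then $T'A=B$ and $T'T'^{\mathsf T}=BB^{\mathsf T}+r^2I$. We have
$$G(x)-B_0Ox=(T'\tilde A-B_0)Ox+T'\Theta(I-O^{\mathsf T}O)x .$$

The rows of $T'\tilde A-B_0$ have length $O(n^{-9})$, and $|Ox_j|\le n$ for all but $4m/n$ inputs. Each row of $T'\Theta(I-O^{\mathsf T}O)$ has squared length $r^2+O(n^{-9})$. Its direction is uniform in the orthogonal complement of the rows of $O$. By concentration on the sphere and Markov's inequality, with high probability
$$\|q(x_j)-(G(x_j)-c)\|_\infty\le r\ell$$
for all but $o(m)$ inputs.

By equation 5.9, there are $O(nd)=O(m)$ pairs $(i,j)$ with $|q_i(x_j)|\le9r\ell$. So only $o(m)$ inputs occur in more than $\sqrt\ell$ such pairs.

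As $\Theta$ is not exceptional, proposition 5(ii) gives $y_j\in\mathcal A(S(x_j))$ for at least $(1-\eta/2-o(1))m$ examples. Thus $\Theta_1$ is exceptional, a contradiction. ∎

**Proof of Theorems 1 and 2.** By passing to subsequences, we may assume that $\alpha$ and $\lambda$ converge in $(0,\infty]$.

The lower bound in theorem 1 follows from proposition 2 if the limit of $\alpha$ is at least $1/2$. Otherwise it follows from theorem 4, since then $\ln n\sim\ln\beta$.

For the upper bound in theorem 2, split the $L$ binary digits into consecutive blocks. Given the inputs, a block of $L'$ digits of $y_j$ takes each value with probability at most $\kappa2^{-L'}$. So every block satisfies the entropy hypothesis of theorem 3. Let $\lambda_0$ be the limit of $\lambda$.

- If $\lambda_0\le1$, use one block.
- If $1<\lambda_0<\infty$, use $\lceil\lambda_0\rceil$ blocks of nearly equal length. Their lengths divided by $\log_2\beta$ converge to a point of $[1/2,1]$, where $\psi$ is the identity.
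- If $\lambda_0=\infty$, use blocks of length $\lfloor\log_2\beta\rfloor$. A last shorter block costs $O(\beta)$ by equation 3.1.

The function $N$ is subadditive and unchanged by scaling. So theorem 3 and Markov's inequality give $N(t)\le(1+o(1))\psi(\lambda)\beta$ with high probability.

Finally, if $N(t)\le n$, then some network with $n$ perceptrons has empirical error at most $4^{-L}=\beta^{-2\lambda}$. By equation 2.2, the upper bound in theorem 2 thus implies the upper bound in theorem 1, and the lower bound in theorem 1 implies the lower bound in theorem 2. ∎

## 6 Discussion

We have found the exact exponent with which the minima of the empirical error over perceptron networks decrease on noisy gaussian samples. The error tends to zero as a power of $m/d$ as soon as the number of weights is any fixed fraction of the number of examples. From one weight per two examples onward, and as long as $n=o(m)$, the networks attain the exponent allowed by Cover's count. The expected error stays bounded away from zero throughout, so the theorems measure precisely how far these networks can fit noise.

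This behavior is not visible in estimates based on variation. The correlation of the centered noise with the characteristic function of any half-space is $O(\sqrt{md})$. Hence the variation of a noisy sample is at least of order $\sqrt{m/d}$, and the bound of Kůrková (2008) is at best of order $1/\alpha$.

Some assumption on the inputs beyond general position is needed in theorem 1. Along the moment curve, a network changes its value at most $nd$ times, so for $\alpha$ bounded below 1 its error on noise does not tend to zero. We do not know whether the exponent $2\alpha$ holds for all inputs in general position when $\alpha\to\infty$. Section 3 gives it within a factor of two.

Our theorems also do not cover samples of size $m\gtrsim d^2$, networks with $n$ comparable to $m$, or a bounded number of output bits. The upper bounds are existence results and do not provide an efficient training algorithm.
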